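\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fd}{\nabla^{\mathrm{FD}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\title{Tight Convergence Neighborhoods for Finite-Difference Variable-Metric Methods with Constant Step Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a variable metric can amplify the bias of forward differences. For constant step lengths, Bollapragada and Wild bound the limiting error of their adaptive sampling quasi-Newton iteration by a quantity proportional to $K$, the ratio of the eigenvalue bounds on the matrices. We determine how far this factor can be reduced.

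Suppose that the objective is smooth and strongly convex, the exact norm test holds, the step length is suitably small, and the matrix changes only at prescribed times. Then $K$ can be replaced by a constant times $K\ln(1+T)/T$, where $T\le K$ is the normalized time for which each matrix is held. A constant matrix thus costs only a factor of order $\ln(1+K)$. Examples with exact function values match this bound up to an absolute constant for every $T$, provided that the objective's condition number is at least two and the dimension is at least a constant times $\ln^2(2+T)$.

Linear dependence on $K$ persists for a constant matrix in two other settings: under the inner product quasi-Newton test with its larger step length, and without strong convexity. In the latter setting, the optimal factor under the norm test is $(K+1)^2/(4K)$ in the limit of small steps and high dimension. The lower bounds concern general matrices with bounded eigenvalues, which need not come from L-BFGS.
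\end{abstract}

\section{Introduction}

The problem of interest is to minimize $F(x)=\E_\zeta[f(x,\zeta)]$ over $\R^d$ from values of $f$ alone. Bollapragada and Wild \cite{BW} analyze the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\alpha H_kG_k,
\end{equation}
in which $\Lambda_1I\preceq H_k\preceq\Lambda_2I$ and $G_k$ is a sample average whose mean is the forward-difference gradient at $x_k$,
\[
g_k:=\fd F(x_k),\qquad [\fd F(x)]_j:=\frac{F(x+\nu e_j)-F(x)}{\nu}.
\]
Let $L$ be the Lipschitz constant of $\nabla F$, let $\mu$ be the strong convexity parameter, and put
\begin{equation}\label{eq:basic}
K:=\frac{\Lambda_2}{\Lambda_1},\qquad
\delta:=\frac{L\nu\sqrt d}{2},\qquad
\eps:=\frac{\delta^2}{2\mu}=\frac{L^2\nu^2d}{8\mu}.
\end{equation}
Theorems 6 and 7 of \cite{BW} bound the limiting expected optimality gap by $(1+2K)\eps$ under the norm test and by $K\eps$ under the inner product quasi-Newton test. For nonconvex $F$, Theorems 9 and 10 of \cite{BW} give the levels $(1+2K)\delta^2$ and $K\delta^2$ for the smallest expected squared gradient norm.

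The factor $K$ is a serious loss, because the standard eigenvalue bounds for L-BFGS make it exponential in the memory. There is also reason to suspect that it comes from the proof. The fixed points of the noise-free iteration are the zeros of $\fd F$, whatever the matrices are. On a strongly convex quadratic, that iteration converges to a point that does not depend on them.

We show that the true factor is governed by how often the matrix changes. If each matrix is used for at least $h$ consecutive iterations, define
\begin{equation}\label{eq:Phi}
T:=\min\{\alpha\mu\Lambda_2h,\;K\},\qquad
\Phi:=K\,\frac{\ln(1+T)}{T}.
\end{equation}
For the step lengths considered here, $\Phi$ is of order $K$ when $h=1$, and it decreases to $\ln(1+K)$ as $h$ grows. Our results are as follows.
\begin{itemize}
\item For strongly convex $F$ and prescribed update times, the neighborhood under the exact norm test is at most $24\Phi\eps$. This holds for every step length that \cite{BW} allows with that test (Theorem~\ref{thm:upper}).
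\item The order $\Phi\eps$ is attained for every $h$, provided that $L\ge2\mu$ and $d\ge C\ln^2(2+T)$ (Theorem~\ref{thm:lower}). The only error in the example is the truncation error of forward differences on one fixed, smooth, strongly convex function.
\item The algorithm of \cite{BW} skips the matrix update after a short step. With no sampling error, a small constant step length, and a length threshold of at least $\nu\sqrt{dL/\mu}$, this rule gives a neighborhood at most linear in the L-BFGS memory on strongly convex functions (Corollary~\ref{cor:skip}).
\item Under the inner product quasi-Newton test and its larger step length, the neighborhood can be linear in $K$ even for a constant matrix (Theorem~\ref{thm:ipqn}).
\item Without strong convexity, holding the matrix gives no improvement. Under the norm test, the optimal factor tends to $(K+1)^2/(4K)$ as $\alpha\to0$ and $d\to\infty$ (Theorems~\ref{thm:kantup} and~\ref{thm:kantlow}).
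\end{itemize}

The remainder of this section reviews related work and fixes the assumptions. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} constructs the strongly convex examples. Section~\ref{sec:nonconvex} drops strong convexity, and Section~\ref{sec:final} discusses what remains open.

\subsection{Literature Review}

The two sampling tests in \cite{BW} adapt those of Byrd et al.\ \cite{BCNW} and Bollapragada et al.\ \cite{BMNST}. Finite-difference errors and the resulting neighborhoods are treated in \cite{BCCS} and in the recent account \cite{BCS}. Ajalloeian and Stich \cite{AS} analyze general biased gradients without a preconditioner. Limits on the tolerable noise in function values, valid for whole classes of algorithms, appear in \cite{PPTG,RL}. They address a different question from the effect of the metric in \eqref{eq:iter}.

Xie et al.\ \cite{XBN} and Shi et al.\ \cite{SXBN} obtain neighborhoods for line search quasi-Newton methods with bounded errors. The L-BFGS bound in \cite{SXBN} passes through the condition number of the matrices and is exponential in the memory and the dimension. Safeguards that bound this condition number are studied in \cite{Li}. Updating the matrix only at regular intervals is established practice in stochastic optimization \cite{BHNS}. We know of no earlier result that relates the length of these intervals to the bias neighborhood, or that shows the factor $K$ in \cite{BW} to be necessary.

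Our proofs borrow several ideas. Devolder et al.\ \cite{DGN} use strong convexity to convert a gradient error $\delta$ into an additive error of order $\delta^2/\mu$. For a constant matrix, the usual distance argument then controls averages of the iterates. A logarithm is the familiar price of passing from averages to the last iterate: see Shamir and Zhang \cite{SZ}, the lower bounds of Harvey et al.\ \cite{HLPR}, and the exact analysis of Zamani and Glineur \cite{ZG}. Lemma~\ref{lem:block} is a form of this technique. It uses a Moreau envelope as the potential, as Davis and Drusvyatskiy \cite{DD} do, but lets the envelope parameter decrease to zero.

In the examples, exciting modes at geometrically spaced rates is the classical reason that parabolic maximal regularity fails in the supremum norm; cf.\ \cite{Baillon}. Our additions are to generate this excitation from forward differences of a fixed function and to accumulate its effect across changes of the metric.

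\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $F^*$ for $\inf F$, and $\E_k$ for expectation given everything that precedes the $k$th sample. We abbreviate $a:=\alpha\mu\Lambda_2$. The first two assumptions are in force throughout.

\begin{assum}\label{as:smooth}
The function $F$ is bounded below and has an $L$-Lipschitz gradient.
\end{assum}

\begin{assum}\label{as:eigs}
Each $H_k$ is symmetric, is determined before the $k$th sample is drawn, and satisfies $\Lambda_1I\preceq H_k\preceq\Lambda_2I$ with $\Lambda_1>0$. Moreover, $\E_k[G_k]=g_k$.
\end{assum}

Taylor's theorem in each coordinate gives
\begin{equation}\label{eq:bias}
\|\fd F(x)-\nabla F(x)\|\le\delta .
\end{equation}
Our upper bounds use no other property of forward differences. The exact norm test with parameter $\theta\ge0$ is
\begin{equation}\label{eq:norm}
\E_k\|G_k-g_k\|^2\le\theta^2\|g_k\|^2 .
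\end{equation}
We call the iteration \emph{noise free} if $G_k=g_k$ for all $k$, as happens when $f(\cdot,\zeta)=F$.

\begin{assum}\label{as:sc}
The function $F$ is $\mu$-strongly convex.
\end{assum}

The formal hypothesis in \cite[Assumption 9]{BW} is the weaker Polyak--\L{}ojasiewicz inequality
\begin{equation}\label{eq:PL}
\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*).
\end{equation}
Section~\ref{sec:nonconvex} shows that the distinction matters. Our last assumption defines the holding time $h\in\{1,2,\ldots\}\cup\{\infty\}$.

\begin{assum}\label{as:hold}
The iteration indices are partitioned into deterministic intervals, each containing at least $h$ indices, and $H_k$ is constant on each interval.
\end{assum}

The matrix used on an interval may depend on the entire past. The case $h=1$ imposes no restriction, and $h=\infty$ means a constant matrix.

\section{Analysis with a Held Matrix}\label{sec:upper}

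We consider step lengths with
\begin{equation}\label{eq:step}
0<\alpha\le\frac{1}{4(1+\theta^2K)L\Lambda_2}.
\end{equation}
This range contains the range $\alpha\le\Lambda_1/(4(1+\theta^2)L\Lambda_2^2)$ of \cite[Theorem 6]{BW}.

\subsection{Norm Test}

A one-step descent estimate allows the bias to add order $a\eps$ to the objective at every iteration. The next lemma shows that these additions accumulate only logarithmically while the matrix is held.

\begin{lem}\label{lem:block}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:sc}, \eqref{eq:norm}, and \eqref{eq:step} hold. Fix $k$ and $N$, and suppose that $H_k=\cdots=H_{k+N-1}$. Then
\begin{equation}\label{eq:block}
\E_k[F(x_{k+N})-F^*]\le\frac{F(x_k)-F^*}{1+Na/K}+4\eps\ln(1+Na).
\end{equation}
\end{lem}

\begin{proof}
Assume that $F^*=0$, and call the common matrix $H$. Define $M_0:=F$ and
\[
M_\lambda(x):=\min_z\Big\{F(z)+\frac{1}{2\lambda}(x-z)^TH^{-1}(x-z)\Big\},\qquad\lambda>0 .
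\]
Consider one of the $N$ steps, written as $x_+=x-\alpha HG$. Let $\E$ denote the conditional expectation for this step, and let $g=\E G$. We claim that
\begin{equation}\label{eq:onestep}
\E[M_{\lambda-\alpha}(x_+)]\le M_\lambda(x)+\frac{4\eps a}{1+\lambda\mu\Lambda_2}
\qquad\text{for all }\lambda\ge\alpha .
\end{equation}

Let $z$ attain $M_\lambda(x)$, and put $u=\nabla F(z)$ and $r=x-z$. Optimality of $z$ gives $r=\lambda Hu$ and $M_\lambda(x)=F(z)+\frac\lambda2u^THu$. Set
\[
\lambda'=\lambda-\alpha,\qquad p=\alpha H(u-G),\qquad \Delta=(I+\lambda'LH)^{-1}p .
\]
Then $x_+-(z+\Delta)=\lambda'H(u+L\Delta)$. Using $z+\Delta$ as a trial point, we obtain
\begin{align}
M_{\lambda'}(x_+)
&\le F(z)+u^T\Delta+\frac L2\|\Delta\|^2+\frac{\lambda'}2(u+L\Delta)^TH(u+L\Delta)\nonumber\\
&=M_\lambda(x)-\frac\alpha2u^THu+u^Tp+\frac L2p^T(I+\lambda'LH)^{-1}p\nonumber\\
&\le M_\lambda(x)-\frac\alpha2u^THu+u^Tp+\frac58\,\frac{\alpha^2L\Lambda_2^2}{1+\lambda L\Lambda_2}\|u-G\|^2 .\label{eq:trial}
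\end{align}
The first inequality uses smoothness and is also valid for $\lambda'=0$. The second holds because $t^2/(1+\lambda'Lt)$ increases with $t>0$ and because \eqref{eq:step} gives $1+\lambda L\Lambda_2\le\frac54(1+\lambda'L\Lambda_2)$.

Write $g=u+v+e$, where $v=\nabla F(x)-\nabla F(z)$ and $\|e\|\le\delta$ by \eqref{eq:bias}. From \eqref{eq:norm},
\[
\E\|u-G\|^2\le\|v+e\|^2+\theta^2\|u+v+e\|^2
\le4(1+\theta^2)(\|v\|^2+\delta^2)+2\theta^2\|u\|^2 .
\]
Let $\gamma=\lambda\Lambda_2/(1+\lambda\mu\Lambda_2)$. The quantity $\lambda\Lambda_2/(1+\lambda L\Lambda_2)$ is at most each of $1/L$, $\gamma$, and $\lambda\Lambda_2$. By \eqref{eq:step}, both $\alpha L\Lambda_2(1+\theta^2)$ and $\alpha L\Lambda_2\theta^2K$ are at most $1/4$. Taking expectations in \eqref{eq:trial} therefore yields
\begin{align*}
\frac\lambda\alpha\big(\E[M_{\lambda'}(x_+)]-M_\lambda(x)\big)
&\le-\frac\lambda2u^THu-r^T(v+e)+\frac{5\|v\|^2}{8L}+\frac58\gamma\delta^2+\frac5{16}\lambda\Lambda_1\|u\|^2\\
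&\le-\frac3{16}\lambda u^THu-\frac38r^Tv+\delta\|r\|+\frac58\gamma\delta^2\\
&\le-\frac{3\|r\|^2}{16\gamma}+\delta\|r\|+\frac58\gamma\delta^2\\
&\le\Big(\frac43+\frac58\Big)\gamma\delta^2\le2\gamma\delta^2 .
\end{align*}
Here the second inequality uses cocoercivity, $\|v\|^2\le Lr^Tv$. The third uses $r^Tv\ge\mu\|r\|^2$ and $\lambda u^THu\ge\|r\|^2/(\lambda\Lambda_2)$. Since $\delta^2=2\mu\eps$, this proves \eqref{eq:onestep}.

Applying \eqref{eq:onestep} with $\lambda=N\alpha,(N-1)\alpha,\ldots,\alpha$ gives
\[
\E_k[F(x_{k+N})]\le M_{N\alpha}(x_k)+4\eps\sum_{j=1}^N\frac{a}{1+ja}
\le M_{N\alpha}(x_k)+4\eps\ln(1+Na).
\]
It remains to bound the envelope. Let $x^*$ minimize $F$, and use the trial point $(1-t)x+tx^*$ with $t/(1-t)=\lambda\mu\Lambda_1$. Strong convexity gives
\[
M_\lambda(x)\le(1-t)F(x)+\Big(\frac{t^2}{2\lambda\Lambda_1}-\frac{\mu t(1-t)}2\Big)\|x-x^*\|^2
=\frac{F(x)}{1+\lambda\mu\Lambda_1}.
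\]
Taking $\lambda=N\alpha$ establishes \eqref{eq:block}.
\end{proof}

\subsection{Convergence Results}

We now chain Lemma~\ref{lem:block} over the intervals of Assumption~\ref{as:hold}.

\begin{thm}[Upper Bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:hold}, \eqref{eq:norm}, and \eqref{eq:step} hold. Then, for every $x_0$ and every $k\ge0$,
\[
\E[F(x_k)-F^*]\le e^{-\alpha\mu\Lambda_1k/2}\,(F(x_0)-F^*)+24\,\Phi\,\eps .
\]
For a constant matrix, the last term is $24\eps\ln(1+K)$.
\end{thm}

\begin{proof}
Let $D_k=\E[F(x_k)-F^*]$ and $h_0=\lceil T/a\rceil\le h$. Split every interval of Assumption~\ref{as:hold} into pieces with lengths $N$ between $h_0$ and $2h_0-1$. Either $T=ah_0$, or $T=K\ge1\ge4a$. In both cases each piece has $t:=Na\in[T,\frac52T]$.

Since $\ln(1+t)/t$ is decreasing and $T\le K$,
\[
\frac Kt\ln(1+t)\le\Phi,\qquad \ln(1+t)\le\frac52\ln(1+T)\le\frac52\Phi .
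\]
Hence $4(1+K/t)\ln(1+t)\le14\Phi$. For a piece starting at $k$, Lemma~\ref{lem:block} then gives
\[
D_{k+N}-14\Phi\eps\le\frac{D_k-14\Phi\eps}{1+t/K}.
\]
Because $1+s\ge e^{s/2}$ for $0\le s\le\frac52$, induction shows that
\[
D_k\le e^{-ak/(2K)}D_0+14\Phi\eps
\]
at the start of every piece. For an index inside a piece, apply Lemma~\ref{lem:block} once more to the initial part of that piece. This supplies the remaining contraction and adds at most $10\Phi\eps$. The identity $a/K=\alpha\mu\Lambda_1$ finishes the proof.
\end{proof}

\subsection{Skipped Quasi-Newton Updates}

The L-BFGS method of \cite{BW}, with memory $m$, stores a curvature pair only if
\begin{equation}\label{eq:skip}
y_k^Ts_k>\beta_1\|s_k\|^2\qquad\text{and}\qquad\|s_k\|>\beta_2 .
\end{equation}
Here $s_k=x_{k+1}-x_k$ and, in the noise-free case, $y_k=g_{k+1}-g_k$. We take the initial scaling $y^Ts/y^Ty$ from the newest stored pair, so a skipped update leaves the matrix unchanged. The length condition was introduced to bound the eigenvalues. It also freezes the matrix near the solution, which makes Theorem~\ref{thm:upper} applicable with $h=\infty$.

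\begin{cor}\label{cor:skip}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:sc} hold, the iteration is noise free, and $\alpha\le\Lambda_1/(4L\Lambda_2^2)$. Suppose also that $H_{k+1}=H_k$ whenever $\|s_k\|\le\beta_2$, where $\beta_2\ge\nu\sqrt{dL/\mu}$. Then
\[
\limsup_{k\to\infty}\,(F(x_k)-F^*)\le24\eps\ln(1+K).
\]
For L-BFGS with rule \eqref{eq:skip} and $0<\beta_1\le L$, one may take
\[
\Lambda_1=\frac{\beta_1}{4(m+1)L^2},\qquad
\Lambda_2=\frac{m+1}{\beta_1}\Big(\frac{2L}{\beta_1}\Big)^{2m},
\]
provided that $H_0$ obeys these bounds. The limit superior is then at most $48(m+1)\eps\ln(4L/\beta_1)$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:upper} with $\theta=0$ and $h=1$ gives $\limsup_k(F(x_k)-F^*)\le24K\eps$. By \eqref{eq:bias} and $\|\nabla F\|^2\le2L(F-F^*)$, we have $\limsup_k\|g_k\|\le6\delta\sqrt{KL/\mu}$. Therefore,
\[
\limsup_{k\to\infty}\|s_k\|\le\frac{6\delta\sqrt{KL/\mu}}{4LK}
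=\frac{3\nu}{4}\sqrt{\frac{dL}{\mu K}}<\beta_2 .
\]
The matrix is thus constant from some index onward. Restarting Theorem~\ref{thm:upper} at that index with $h=\infty$ proves the first claim.

A stored pair satisfies $\|y\|\le L\|s\|+2\delta\le2L\|s\|$. With $\rho=2L/\beta_1$, it follows that
\[
\Big\|I-\frac{sy^T}{y^Ts}\Big\|\le\frac{\|s\|\|y\|}{y^Ts}\le\rho,\qquad
\frac{\beta_1}{4L^2}\le\frac{y^Ts}{y^Ty}\le\frac{s^Ts}{y^Ts}\le\frac1{\beta_1}.
\]
One BFGS update $H\mapsto H_+$ therefore satisfies
\[
\|H_+\|\le\rho^2\|H\|+1/\beta_1,\qquad \|H_+^{-1}\|\le\|H^{-1}\|+4L^2/\beta_1 .
\]
Applying at most $m$ updates to the initial scaling gives the stated eigenvalue bounds. Finally, $1+K\le2(m+1)^2\rho^{2m+2}\le(2\rho)^{2m+2}$.
\end{proof}

With these same eigenvalue bounds, the neighborhood $(1+2K)\eps$ of \cite{BW} is exponential in $m$.

\section{Lower Bounds for Strongly Convex Functions}\label{sec:lower}

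The error of forward differences is determined by $F$, so we cannot choose it separately at each iteration. We first show that a suitable $F$ produces any sufficiently regular error field on a low-dimensional subspace. We then design a field whose orbit attains Theorem~\ref{thm:upper}. Throughout this section,
\begin{equation}\label{eq:range}
L\ge2\mu>0,\qquad\nu>0,\qquad\Lambda_2\ge\Lambda_1>0,\qquad0<\alpha\le\frac1{L\Lambda_2}.
\end{equation}

\subsection{Prescribing the Finite-Difference Error}

\begin{lem}\label{lem:realize}
For every $C_0\ge1$ there are $c,C>0$ with the following property. Let $n\ge1$ and $d\ge Cn^2$. Let $w:\R^{n+3}\to\R^{n+3}$ be a $C^\infty$ map such that, for all $z$ and $u$,
\begin{equation}\label{eq:wbounds}
\|w(z)\|_1\le C_0,\quad
\|Dw(z)[u]\|_1\le C_0n\|u\|,\quad
\|D^2w(z)[u,u]\|_1\le C_0n^2\|u\|^2 .
\end{equation}
Then there are $R>0$, a matrix $V\in\R^{d\times(n+3)}$ with orthonormal columns, and $F\in C^\infty(\R^d)$ with $\mu I\preceq\nabla^2F\preceq LI$ such that, for all $z$,
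\begin{equation}\label{eq:realize}
\fd F(RVz)=\tfrac32\mu R\,V(z-w(z)),\qquad F(RVz)-F^*\ge c\,\eps\|z\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Take $C\ge128$, so that $d\ge32(n+3)$. Let $d'$ be the largest power of two not exceeding $d$. Form $V$ from $n+3$ nonconstant columns of the Sylvester--Hadamard matrix of order $d'$, normalized and padded with zeros. The entries of $V$ have magnitude at most $\sqrt{2/d}$.

Put $P=VV^T$ and $P_\perp=I-P$. Then $\|Pe_j\|\le1/4$, and hence
\begin{equation}\label{eq:sep}
\|P_\perp e_j\|\ge\tfrac34,\qquad\|P_\perp(e_i-e_j)\|\ge\tfrac34\quad(i\ne j).
\end{equation}
Define
\[
A=\tfrac32\mu P+\tfrac34LP_\perp,\qquad
Q(x)=\tfrac12x^TAx-\tfrac\nu2\sum_{j=1}^dA_{jj}x_j .
\]
Direct calculation gives $\fd Q(x)=Ax$. The first $d'$ diagonal entries of $A$ are equal, and each column of $V$ sums to zero. Thus the linear part of $Q$ vanishes on the range of $V$.

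We now change $Q$ only near the $d$ translates of this subspace at which forward differences take their values. Fix a smooth radial function $\beta$ with $\beta(0)=1$ and support in the ball of radius $1/4$. Its value and the operator norms of its first two derivatives are bounded by an absolute constant $C_1$. Set $C_2=3C_0C_1$ and $R=L\nu\sqrt d/(6C_2\mu)$, and define
\begin{align*}
q_j(x)&=-\tfrac32\mu R\nu\,\big[Vw(V^Tx/R)\big]_j\;\beta(P_\perp x/\nu),\\
F(x)&=Q(x)+\sum_{j=1}^dq_j(x-\nu e_j).
\end{align*}
By \eqref{eq:sep}, the terms in the sum have disjoint supports and vanish on the range of $V$. At $RVz+\nu e_j$ the sum equals $-\frac32\mu R\nu[Vw(z)]_j$. This proves the identity in \eqref{eq:realize}.

For any direction $u$, the product rule and \eqref{eq:wbounds} give
\begin{align*}
|D^2q_j(x)[u,u]|
&\le\tfrac32\mu R\nu\sqrt{2/d}\;C_0C_1\Big(\frac{n\|Pu\|}{R}+\frac{\|P_\perp u\|}{\nu}\Big)^2\\
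&\le\frac L4\Big(\frac{n^2\nu^2}{R^2}\|Pu\|^2+\|P_\perp u\|^2\Big)
=\frac{9C_2^2\mu^2n^2}{Ld}\|Pu\|^2+\frac L4\|P_\perp u\|^2 .
\end{align*}
If also $C\ge9C_2^2$, the last expression is at most $\frac13u^TAu$, because $L\ge2\mu$. Since the supports are disjoint,
\[
\mu I\preceq\tfrac23A\preceq\nabla^2F\preceq\tfrac43A\preceq LI .
\]
Finally, $F^*\le F(0)=0$ and $F(RVz)=\frac34\mu R^2\|z\|^2=\eps\|z\|^2/(6C_2^2)$.
\end{proof}

For this $F$, take $H_k=\Lambda_2(V\hat H_kV^T+P_\perp)$, where $\hat H_k$ is symmetric with eigenvalues in $[1/K,1]$. The noise-free iterates that start at $RVz_0$ are then $x_k=RVz_k$, where
\begin{equation}\label{eq:reduced}
z_{k+1}=z_k-b\hat H_k\big(z_k-w(z_k)\big),\qquad b:=\tfrac32a\le\tfrac34 .
\end{equation}

\subsection{A Periodic Error Field}\label{sec:field}

Fix $n\ge1$ such that $S:=2^{n-1}\le K$. Write $z=(\xi,y)$ with $\xi\in\R^2\cong\mathbb C$ and $y=(y_0,\ldots,y_n)$. For the rest of this section, subscripts on $y$ denote coordinates.

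The variable $\xi$ will move around the unit circle and serve as a clock. During half of each revolution, the error pushes $y_1,\ldots,y_n$ in turn. These coordinates respond at increasing rates, so the later pushes finish before the earlier ones have decayed. The rates are
\[
r_0=1/K,\qquad r_j=2^{j-n}\quad(1\le j\le n).
\]

Let $\phi$ be the convolution of $p\mapsto\operatorname{dist}(p,n+2n\Z)$ with a fixed smooth probability density supported in $[-1,1]$. Define the clock speed $\omega(p)=2^{-\phi(p)}/8$. This function is $2n$-periodic and at most $1/8$, and its first two derivatives are bounded by absolute constants. The convolution changes the distance by at most one, so
\begin{equation}\label{eq:speed}
\frac{r_j}{32}\le\omega(p)\le\frac{r_j}4
\qquad\text{for }p\in[j-1,j]\cup[2n-j,2n-j+1],\quad1\le j\le n .
\end{equation}

Fix a smooth $\varphi:\R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$. Define a $2n$-periodic map $W=(W_\xi,W_0,\ldots,W_n)$ by setting, for $0\le p<2n$,
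\[
W_\xi(p)=e^{\iu\pi p/n}\Big(1+\frac{e^{\iu\pi b\omega(p)/n}-1}{b}\Big),\qquad
W_0(p)=0,\qquad W_j(p)=\varphi(p-j+1).
\]
Locally, at most one $W_j$ is nonzero. Thus $W$, $W'$, and $W''$ have $\ell_1$ norms bounded by an absolute constant, uniformly in $b$ and $n$.

Let $\eta$ be a fixed smooth function supported in $(\frac12,2)$ with $\eta(1)=1$, and set
\[
w(te^{\iu\pi p/n},y)=\eta(t)W(p),\qquad t\ge0 .
\]
On the annulus $\frac12\le|\xi|\le2$, the first two derivatives of $p$ with respect to $\xi$ are $O(n)$. Hence \eqref{eq:wbounds} holds with an absolute constant $C_0$.

We start from $\xi=1$, $y=0$, and use block-diagonal matrices $\hat H_k=\operatorname{diag}(I_2,J_k)$. For every choice of $J_k$, equation \eqref{eq:reduced} gives
\[
\xi_k=e^{\iu\pi p_k/n},\qquad p_0=0,\qquad p_{k+1}=p_k+b\,\omega(p_k).
\]
A \emph{forcing phase} is a maximal run of indices with $p_k\bmod2n\in[0,n)$. A \emph{transfer phase} is a maximal run with $p_k\bmod2n\in[n,2n)$. The $y$-components of $w$ vanish during transfer phases.

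\begin{lem}\label{lem:phase}
The number $N$ of iterations in any phase satisfies $3S\le bN\le66S$. Suppose that a forcing phase starts with $y\ge0$ and uses $J_k=\operatorname{diag}(r_0,\ldots,r_n)$. Then $y$ stays nonnegative, and at the end of the phase $y_j\ge c_0$ for $1\le j\le n$, where $c_0>0$ is an absolute constant.
\end{lem}

\begin{proof}
Consider a half-open interval of length $\ell\in\{\frac12,1\}$ inside one of the two intervals in \eqref{eq:speed}. Let $N'$ be the number of indices spent in it during one revolution. The clock enters within $1/8$ of the left endpoint, and its increments there lie between $br_j/32$ and $br_j/4$. Therefore,
\begin{equation}\label{eq:count}
4\ell-\tfrac12\le br_jN'\le32\ell+1 .
\end{equation}
Summing over unit intervals and using $S\le\sum_{j=1}^n1/r_j\le2S$ proves the first claim.

During a forcing phase the update is
\[
y_j\leftarrow(1-br_j)y_j+br_jW_j(p_k),
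\]
which preserves nonnegativity. For $j\ge1$, we have $W_j=1$ on $[j-\frac34,j-\frac14)$. By \eqref{eq:count}, $y_j\ge1-e^{-3/2}\ge\frac12$ when the clock leaves that interval. At most $\sum_{l\ge j}33/(br_l)\le66/(br_j)$ iterations of the phase remain. Each multiplies $y_j$ by at least $1-br_j\ge e^{-2br_j}$, since $br_j\le\frac34$. The product of these factors is bounded below by an absolute constant.
\end{proof}

\subsection{Norm Test}

One forcing phase raises $\|z\|^2$ to order $n$, which accounts for the logarithm in $\Phi$. To obtain the factor $K/T$, we tilt the slow eigenvector during the transfer phase. Part of each push is then stored in the slowly decaying coordinate $y_0$.

\begin{thm}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let \eqref{eq:range} hold, let $h\in\{1,2,\ldots\}\cup\{\infty\}$, and let $d\ge C\ln^2(2+T)$. Then there are $F\in C^\infty(\R^d)$ with $\mu I\preceq\nabla^2F\preceq LI$, a point $x_0$, and matrices satisfying Assumptions~\ref{as:eigs} and~\ref{as:hold} for which the noise-free iteration obeys
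\[
\limsup_{k\to\infty}\,(F(x_k)-F^*)\ge c\,\Phi\,\eps .
\]
If $K>1000\max\{1,T\}$, then there is a $k_0$ such that $F-F^*\ge c\Phi\eps$ on the entire convex hull of $\{x_k:k\ge k_0\}$.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:realize} to the field of Section~\ref{sec:field}. In both cases below, $n=O(\ln(2+T))$, so the dimension requirement of that lemma is met. By \eqref{eq:realize}, it suffices to bound $\|z\|^2$ from below by a constant times $\Phi$.

\emph{Case 1: $K\le1000\max\{1,T\}$.} Choose $n$ with $2^{n-1}\le K<2^n$, and use $J_k=\operatorname{diag}(r_0,\ldots,r_n)$ for all $k$. This constant matrix is admissible for every $h$, and $y$ remains nonnegative. Lemma~\ref{lem:phase} gives $\|z_k\|^2\ge c_0^2n$ at the end of every forcing phase. If $T\ge1$, then $\Phi\le1000\ln(1+K)\le2000n$. If $T<1$, then $\Phi\le K\le1000n$. This proves the claim, and it covers $h=\infty$.

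\emph{Case 2: $K>1000\max\{1,T\}$.} Here $T=ah$. Choose $n$ such that
\[
\max\{1,T\}\le S<2\max\{1,T\}.
\]
Put $\sigma=\sqrt{S/K}$, so that $\sigma^2<1/500$, and define the unit vector
\[
u=\Big(\sqrt{1-\sigma^2},\ \frac\sigma{\sqrt n},\ldots,\frac\sigma{\sqrt n}\Big)\in\R^{n+1}.
\]
Use $J_k=\operatorname{diag}(r_0,\ldots,r_n)$ in forcing phases and $J_k=I-(1-1/K)uu^T$ in transfer phases. Both matrices have eigenvalues in $[1/K,1]$. Each phase lasts at least $3S/b=2S/a\ge h$ iterations, so Assumption~\ref{as:hold} holds.

After $N$ steps of a transfer phase, $y$ has been multiplied by
\[
\lambda I+(\bar\lambda-\lambda)uu^T,\qquad
\lambda=(1-b)^N,\quad\bar\lambda=(1-b/K)^N .
\]
This matrix has nonnegative entries. Hence $y\ge0$ at all times, and Lemma~\ref{lem:phase} applies to every forcing phase. At the start of a transfer phase we thus have $u^Ty\ge\sqrt{1-\sigma^2}\,y_0+c_0\sigma\sqrt n$. After $N$ steps, the zeroth coordinate is at least
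\begin{equation}\label{eq:transfer}
\bar\lambda(1-\sigma^2)y_0+(\bar\lambda-\lambda)\sqrt{1-\sigma^2}\,c_0\sigma\sqrt n .
\end{equation}
Lemma~\ref{lem:phase} gives $\bar\lambda\ge1-66\sigma^2>0.86$ throughout the phase, and $\lambda\le e^{-3}$ at its end. Likewise, a forcing phase multiplies $y_0$ by at least $1-66\sigma^2$.

Let $Y_i$ be the value of $y_0$ at the start of the $i$th revolution. Combining these estimates gives
\[
Y_{i+1}\ge(1-133\sigma^2)Y_i+\tfrac12c_0\sigma\sqrt n,
\qquad\text{so}\qquad
\liminf_{i\to\infty}Y_i\ge\frac{c_0\sqrt n}{266\,\sigma}.
\]
By \eqref{eq:transfer}, $y_0\ge(1-133\sigma^2)Y_i\ge0.73Y_i$ during the whole $i$th revolution. All sufficiently late iterates, and therefore all their convex combinations, satisfy
\[
\|z\|^2\ge y_0^2\ge\Big(\frac{c_0}{400}\Big)^2\frac{nK}{S}.
\]
If $T\ge1$, then $S<2T$ and $\ln(1+T)\le n$, so $nK/S\ge\Phi/2$. If $T<1$, then $n=S=1$ and $nK/S=K\ge\Phi$.
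\end{proof}

A noise-free iteration passes the norm test for every $\theta$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore identify the worst-case neighborhood up to an absolute constant on their common range. The second claim of Theorem~\ref{thm:lower} shows that, for $K>1000\max\{1,T\}$, even averaging the late iterates removes neither the factor $K/T$ nor the logarithm.

\subsection{Inner Product Quasi-Newton Test}

The second test of \cite{BW} and its accompanying orthogonality assumption give
\begin{equation}\label{eq:ipqn}
\begin{aligned}
\E_k\Big[\big((H_k(G_k-g_k))^TH_kg_k\big)^2\Big]&\le\theta^2\|H_kg_k\|^4,\\
\E_k\|\Pi_kH_kG_k\|^2&\le\psi^2\|H_kg_k\|^2,
\end{aligned}
\end{equation}
where $\Pi_k$ projects onto the orthogonal complement of $H_kg_k$. Theorem 7 of \cite{BW} then allows any $\alpha<1/((1+\theta^2+\psi^2)L\Lambda_2)$.

Noise-free iterations satisfy \eqref{eq:ipqn}. Hence Theorem~\ref{thm:lower} with $h=1$ shows that the neighborhood $K\eps$ of that theorem has the optimal order. We next show that Theorem~\ref{thm:upper} has no counterpart under these hypotheses.

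\begin{thm}[Inner Product Quasi-Newton Test]\label{thm:ipqn}
There are absolute constants $c,C>0$ with the following property. Let \eqref{eq:range} hold, let $\theta,\psi>0$, and let $d\ge C$. Then there are sample functions with $\mu I\preceq\nabla^2f(\cdot,\zeta)\preceq LI$, a point $x_0$, and a constant matrix satisfying Assumption~\ref{as:eigs} such that one sample per iteration satisfies \eqref{eq:ipqn} and
\[
\liminf_{k\to\infty}\E[F(x_k)-F^*]\ge c\,\min\{\theta,\psi\}^2\,(\alpha\mu\Lambda_2)\,K\eps .
\]
\end{thm}

\begin{proof}
Take $F$ from Lemma~\ref{lem:realize} for the field of Section~\ref{sec:field} with $n=1$, and use $J_k=\operatorname{diag}(1/K,1)$. Let $v_0$ be the column of $V$ that corresponds to $y_0$. With $\vartheta=\min\{\theta,\psi\}$ and $\zeta$ uniform on $\{-1,1\}$, set
\[
f(x,\zeta)=F(x)+\tfrac3{32}\,\zeta\,\vartheta K\mu R\,v_0^Tx .
\]
The sampling error is parallel to $v_0$. The iterates thus stay in the range of $V$, and the clock is unaffected. By \eqref{eq:speed},
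\[
|\xi_k-W_\xi(p_k)|=\frac{|e^{\iu\pi b\omega(p_k)}-1|}{b}\ge2\omega(p_k)\ge\frac1{16}.
\]
Consequently $\|H_kg_k\|\ge\frac3{32}\Lambda_2\mu R$, whereas $\|H_k(G_k-g_k)\|=\frac3{32}\vartheta\Lambda_2\mu R$. Both conditions in \eqref{eq:ipqn} follow.

The slow coordinate obeys $y_0\leftarrow(1-b/K)y_0-b\vartheta\zeta_k/16$ with independent signs $\zeta_k$. Its second moment converges to
\[
\frac{(b\vartheta/16)^2}{1-(1-b/K)^2}\ge\frac{b\vartheta^2K}{512}.
\]
The conclusion follows from \eqref{eq:realize} and $b=\frac32\alpha\mu\Lambda_2$.
\end{proof}

For fixed $L/\mu$, $\theta$, and $\psi$, and for $\alpha$ equal to any fixed fraction of its permitted upper limit, this bound is linear in $K$. The mechanism is that the fast coordinates never come to rest. They keep $\|H_kg_k\|$ large, so the test accepts a large sampling error in the slow coordinate.

\section{Functions That Are Not Strongly Convex}\label{sec:nonconvex}

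Without Assumption~\ref{as:sc}, the relevant quantity is the Kantorovich constant
\[
\chi:=\frac{(K+1)^2}{4K}.
\]
We first sharpen the descent estimate by the standard argument behind the Kantorovich inequality.

\begin{thm}[Upper Bound]\label{thm:kantup}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:eigs} and the norm test \eqref{eq:norm} hold, and that $\varrho:=\alpha(1+\theta^2)(K+1)L\Lambda_2\in(0,1)$. Then
\[
\liminf_{k\to\infty}\E\|\nabla F(x_k)\|^2\le\frac{\chi+\varrho}{1-\varrho}\,\delta^2 .
\]
If \eqref{eq:PL} also holds with $0<\mu\le L$, then
\[
\limsup_{k\to\infty}\E[F(x_k)-F^*]\le\frac{\chi+\varrho}{1-\varrho}\,\eps .
\]
\end{thm}

\begin{proof}
Let $u=\nabla F(x_k)$ and $\bar\Lambda=\Lambda_1\Lambda_2/(\Lambda_1+\Lambda_2)$. We have
\[
u^TH_kg_k\ge\frac{\|H_ku\|^2+\Lambda_1\Lambda_2\|u\|^2}{\Lambda_1+\Lambda_2}-\delta\|H_ku\|
\ge\bar\Lambda\big(\|u\|^2-\chi\delta^2\big).
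\]
The first inequality uses \eqref{eq:bias} and $(H_k-\Lambda_1I)(\Lambda_2I-H_k)\succeq0$. The second follows by minimizing over the value of $\|H_ku\|$.

By \eqref{eq:norm}, $\E_k\|H_kG_k\|^2\le2(1+\theta^2)\Lambda_2^2(\|u\|^2+\delta^2)$. Smoothness now gives
\[
\E_k[F(x_{k+1})]\le F(x_k)-\alpha\bar\Lambda\big((1-\varrho)\|u\|^2-(\chi+\varrho)\delta^2\big).
\]
Summing and using the lower bound on $F$ proves the first claim. Under \eqref{eq:PL}, the same inequality bounds the expected gap by a linear recursion. Its contraction factor is $1-2\alpha\mu\bar\Lambda(1-\varrho)\in(0,1)$, and its fixed point is $(\chi+\varrho)\eps/(1-\varrho)$.
\end{proof}

A convex quadratic and a constant matrix attain this factor asymptotically.

\begin{thm}[Lower Bound]\label{thm:kantlow}
Let $d\ge3$, $L\ge\mu>0$, $\nu>0$, $\Lambda_2\ge\Lambda_1>0$, and $0<\alpha\le1/(L\Lambda_2)$. There are a convex quadratic $F$ satisfying Assumption~\ref{as:smooth} and \eqref{eq:PL}, and a constant matrix satisfying Assumption~\ref{as:eigs}, such that the noise-free iteration from every $x_0$ obeys
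\begin{align*}
\liminf_{k\to\infty}\|\nabla F(x_k)\|^2&\ge(1-2/d)^2\,\chi\,\delta^2,\\
\liminf_{k\to\infty}\,(F(x_k)-F^*)&\ge(1-2/d)^2\,\chi\,\eps .
\end{align*}
\end{thm}

\begin{proof}
Let $E$ be a two-dimensional subspace containing the all-ones vector $\mathbf 1$, with orthonormal basis $f_1,f_2$. Let $H$ have eigenvalue $\Lambda_1$ on $f_1$ and $\Lambda_2$ on $f_1^\perp$. The unit vector
\[
v=\frac{\sqrt{\Lambda_2}\,f_1+\sqrt{\Lambda_1}\,f_2}{\sqrt{\Lambda_1+\Lambda_2}}
\]
satisfies $\|Hv\|=\sqrt{\Lambda_1\Lambda_2}$ and $v^THv=2\Lambda_1\Lambda_2/(\Lambda_1+\Lambda_2)$. Thus $\|Hv\|/(v^THv)=\sqrt\chi$. Rotate the basis within $E$ so that $Hv$ is a positive multiple of $\mathbf 1$.

Let $P_E$ be the orthogonal projection onto $E$, and set
\[
A=\mu vv^T+L(I-P_E),\qquad F(x)=\tfrac12x^TAx .
\]
The nonzero eigenvalues of $A$ lie in $[\mu,L]$, so Assumption~\ref{as:smooth} and \eqref{eq:PL} hold. Moreover, $\fd F(x)=Ax+q$ with $q_j=\nu A_{jj}/2$. Since $Hv\in E$, the scalar $t_k=\mu v^Tx_k$ obeys
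\[
t_{k+1}=t_k-\alpha\mu\big((v^THv)\,t_k+(Hv)^Tq\big).
\]
Because $0<\alpha\mu\,v^THv\le1$, this recursion converges, and
\[
\lim_{k\to\infty}|t_k|=\frac{(Hv)^Tq}{v^THv}
=\sqrt\chi\,\frac{\nu\operatorname{tr}A}{2\sqrt d}\ge\sqrt\chi\,(1-2/d)\,\delta .
\]
Both claims follow from $\|\nabla F(x_k)\|\ge|t_k|$ and $F(x_k)-F^*\ge t_k^2/(2\mu)$.
\end{proof}

Since $\chi\ge K/4$, the levels $K\eps$ and $K\delta^2$ of \cite{BW} can be reduced by at most a factor $4(1-2/d)^{-2}$ under the numbered assumptions of that paper. The example also shows that \eqref{eq:PL} cannot replace strong convexity in Theorem~\ref{thm:upper}.

\section{Final Remarks}\label{sec:final}

The eigenvalue ratio in the neighborhoods of \cite{BW} is necessary if nothing is known about the matrices beyond their eigenvalue bounds. For strongly convex objectives under the norm test, holding each matrix reduces this factor to order $K\ln(1+T)/T$. No further reduction is possible in the parameter range of Theorem~\ref{thm:lower}. Infrequent matrix updates, usually adopted to save work, therefore also improve the worst-case accuracy.

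Several questions remain. We have not shown that L-BFGS generates the matrices in our examples, so the linear dependence on memory in Corollary~\ref{cor:skip} may not be tight. That corollary excludes sampling error, which would make the update times random. The constants in Section~\ref{sec:lower} are far from optimized, and those examples establish orders of growth rather than errors to be expected in practice. Finally, our analysis covers neither line searches nor tests based on sample variances, and it does not determine the dependence on $K$ for a constant matrix in fixed dimension under the hypotheses of Theorem~\ref{thm:upper}.

\end{document}
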